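# EQUILIBRIA WHICH SURVIVE ALL SMALL MISTAKES IN BELIEFS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Two pools of agents play a finite game, each agent choosing a best reply to a slightly mistaken estimate of the other pool's play. As the mistakes vanish, rest points approach Canning's perfect belief equilibria. We ask which sets of these equilibria survive every pattern of small mistakes, in two player games where no player has two strategies with identical payoffs. If mistakes are small in mean, and some player has at least four strategies which are best replies on open sets of beliefs, a closed set survives exactly when it contains a component of non-zero index. This characterizes the index without adding strategies to the game. If mistakes are uniformly small, as Canning assumes, the index is no longer the criterion. For generic outside option games we find exactly when the outside option survives. It can do so when its index is zero and it is not subgame perfect.

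## 1. Introduction.

People misjudge how others will act. An observer may know that their mistakes are small, but he will rarely know how they are distributed or how they vary with experience. He should therefore want predictions which hold for every pattern of small mistakes.

Canning (1988) studies two infinite pools of randomly matched agents, who estimate each other's play by Bayes rule and make a small random error before choosing a best reply. He argues that play always converges. We do not rely on that claim, which is hard to reconcile with the cycles of Shapley (1964); see Fudenberg and Takahashi (2011) for the dynamics of such populations. We use only the fact that a limit must be a rest point. Rest points are essentially the random belief equilibria of Friedman and Mezzetti (2005).

As the errors vanish, rest points approach what Canning calls perfect belief equilibria. He describes these as stable against small mistakes, but his definition asks only that each strategy in use be justified by some mistakes. In the spirit of Kohlberg and Mertens (1986), we ask which sets of them have a rest point nearby whatever the mistakes may be.

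The natural candidates are the components of non-zero fixed point index, which O'Neill (1953) showed to be the ones that survive all perturbations of a map. Games permit fewer perturbations, and Hauk and Hurkens (2002) found a component of index zero which survives all small changes of payoffs. Govindan and Wilson (2005) recover the characterization by first adding duplicate strategies. Govindan, Laraki and Pahl (2024) use duplicates to prescribe where the perturbed equilibria lie, and Pahl and Pimienta (2025) characterize hyperstability, again defined with duplicates, in generic two player extensive games.

One obstacle, which Govindan, Laraki and Pahl single out, is that O'Neill's construction makes a player's reply depend on his own strategy. They overcome it by having another player choose a copy of that strategy. We cannot do this, since the game is fixed and an agent's mistakes depend only on his estimate of the opposing pool.

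Our first result is that no copies are needed. Call a strategy active if it is a best reply on an open set of beliefs. If some player has at least four active strategies, mistakes which are small in mean can remove every component of index zero, and can confine the rest points near each other component to the neighbourhood of any chosen point of it. The same proof characterizes the index of Nash components by concave perturbations of payoffs on the original strategy sets, when some player has at least four pure strategies.

Our second result is that Canning's requirement that mistakes be bounded changes the answer. In a generic outside option game, divide the beliefs under which entry is profitable into connected regions, and add the indices of the equilibria in each. Bounded mistakes can remove the outside option exactly when one of these sums is one and all the others are zero. For its index to be zero, it is enough that they add up to one.

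The method of moving degree from one simplex to the next goes back to Hopf. That a separating point can prevent fixed points from cancelling is familiar in Nielsen theory (see Jiang (1980)). The work here lies in cancelling fixed points while each player responds only to the other.

## 2. The Model.

The game has finite strategy sets $S_1,S_2$, each with at least two elements, mixed strategy simplices $M_1,M_2$, and payoffs $U_1,U_2$. Except in theorem 8, we assume that no player has two pure strategies which give him the same payoff against every opposing strategy. Definitions are stated for pool one and apply symmetrically to pool two. Distances are Euclidean.

For $s\in S_1$ let $R_s\subseteq M_2$ be the closed convex set on which $s$ is a best reply. These sets overlap in measure zero. Call $s$ *active* if $R_s$ has non-empty interior. The regions of the active strategies cover $M_2$, since their union is closed and has full measure. Let $X\subseteq M_1$ and $Y\subseteq M_2$ be the simplices spanned by the active strategies.

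### (i) Mistakes.

An *error mechanism* is a continuous function $\eta(m,m')\ge0$ on $M_2\times M_2$ which is a probability density in $m'$. An agent whose estimate is $m$ plays a best reply to a draw from $\eta(m,\cdot)$. His *reply function* $f:M_2\to X$ is continuous and is given by

$$f_s(m)=\int_{R_s}\eta(m,m')\,dm'.$$

The mechanism is *bounded by* $\varepsilon$ if $\eta(m,m')=0$ whenever $|m'-m|\ge\varepsilon$. It has *mean size below* $\varepsilon$ if $\int|m'-m|\,\eta(m,m')\,dm'<\varepsilon$ for every $m$.

Write $g$ for the reply function of pool two. A *rest point* is a pair with $x=f(y)$ and $y=g(x)$.

In the learning process the pools play $(x_t,y_t)$ at date $t$. An agent of pool one has a Dirichlet prior and observes independent draws from $y_0,y_1,\dots$. If $m_t$ is the posterior mean of a randomly chosen agent, then $x_t$ is the expectation of $f(m_t)$.

**Lemma 1.** If $(x_t,y_t)$ converges, its limit is a rest point.

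proof. If $y_t\to y$, the strong law of large numbers gives $m_t\to y$ with probability one. By bounded convergence $x_t\to f(y)$. The same argument applies to pool two.

Q.E.D.

**Definition:** A closed set $A\subseteq X\times Y$ is *stable* if for every neighbourhood $N$ of $A$ there is an $\varepsilon>0$ such that every pair of mechanisms bounded by $\varepsilon$ has a rest point in $N$. It is *strongly stable* if the same holds for mechanisms of mean size below $\varepsilon$.

Strongly stable sets are stable. Canning also requires the density to be positive throughout the $\varepsilon$-ball. This does not affect the definition. We may mix in a small multiple of a density with that property, and the absence of rest points from a compact set is preserved by small changes in $f$ and $g$.

### (ii) Approximate Replies.

Define

$$r_1(x,y)=\sum_s x_s\,\mathrm{dist}(y,R_s),$$

the sum being over active strategies, and define $r_2(x,y)$ symmetrically. On $X\times Y$ these functions have the following property.

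**(P)** $r_1$ and $r_2$ are continuous, non-negative, and convex in each argument separately. For each $y$ there is an $x$ with $r_1=0$, and for each $x$ there is a $y$ with $r_2=0$.

Canning calls a profile an $\varepsilon$-perfect belief equilibrium if each pure strategy in use is a best reply on a set of positive measure within $\varepsilon$ of the opponent's strategy. Perfect belief equilibria are the limits as $\varepsilon\to0$. An active region is the closure of its interior, so these limits form the set

$$E=\{(x,y)\in X\times Y:\ r_1=r_2=0\}.$$

This is the set of Nash equilibria of the game restricted to active strategies; compare Balkenborg, Hofbauer and Kuzmics (2013). It has finitely many connected components.

A continuous $f:Y\to X$ is an $\varepsilon$-*reply* if $r_1(f(y),y)<\varepsilon$ for all $y$. It is a *well supported* $\varepsilon$-reply if $f_s(y)>0$ implies $\mathrm{dist}(y,R_s)<\varepsilon$. An example, defined on all of $M_2$, is the function $f^0$ with $f^0_s(m)$ proportional to $(\varepsilon-\mathrm{dist}(m,R_s))^+$.

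**Lemma 2.** A mechanism of mean size below $\varepsilon$ induces an $\varepsilon$-reply on $Y$, and every $\varepsilon$-reply is induced by a mechanism of mean size below $3\varepsilon$. The same statements hold for bounded mechanisms and well supported replies.

proof. A draw which leads to $s$ is an error of size at least $\mathrm{dist}(m,R_s)$. This gives the first assertion in both cases.

Conversely, let $f$ be given. Let $\pi:M_2\to Y$ be the nearest point map and put $\theta(m)=(1-\mathrm{dist}(m,Y)/\varepsilon)^+$. Then $\bar f=\theta\,(f\circ\pi)+(1-\theta)f^0$ extends $f$ to $M_2$ and satisfies the same condition with $2\varepsilon$.

For each active $s$ take a continuous $h_s\ge0$ which is positive exactly on the interior of $R_s$. Let $\eta_s(m,\cdot)$ be the density proportional to

$$h_s(m')\,\big(\mathrm{dist}(m,R_s)+\varepsilon-|m'-m|\big)^+ .$$

The normalizing integral is positive and continuous in $m$. The mechanism $\sum_s\bar f_s(m)\eta_s(m,m')$ has reply function $\bar f$ and the required size.

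Q.E.D.

We shall often use the following consequence of partitions of unity and Tietze's theorem. An open subset of $Y\times X$ whose section over each $y$ is convex and non-empty contains the graph of a continuous function on $Y$. Any continuous selection over a closed subset of $Y$ extends to such a function.

### (iii) The Index.

We use the standard properties of the fixed point index (McLennan (2018)). It is additive, invariant under homotopy, and commutative, that is, unchanged when the order of a composition is reversed. Its total for a map of a compact convex set into itself is one. For interior fixed points of a map $h$ it is the degree of $x-h(x)$.

An isolated compact set of rest points has the same index for the map $(x,y)\mapsto(f(y),g(x))$, for $f\circ g$ and for $g\circ f$. This follows from commutativity and the homotopy $(f((1-t)y+tg(x)),\,g(x))$, whose fixed points do not depend on $t$.

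Rest points of $\varepsilon$-replies approach $E$ as $\varepsilon\to0$, and convex combinations of $\varepsilon$-replies are $\varepsilon$-replies. For small $\varepsilon$, therefore, the total index of the rest points near a component $C$ of $E$ does not depend on the replies. This number, $\mathrm{ind}(C)$, is the usual index of $C$ in the restricted game. We call $C$ *essential* if $\mathrm{ind}(C)\neq0$. It follows that every essential component is strongly stable.

## 3. Mistakes Which Are Small in Mean.

Suppose that some player has at least four active strategies. Put $d=\dim X$ and $e=\dim Y$, naming the players so that $d\le e$. Then $e\ge3$. Until theorem 6 we suppose $d\ge1$ and regard $X$ as a subset of $\mathbb R^d$.

Choose a point $(x_C,y_C)$ in each essential component $C$, and fix $\delta>0$. Let

$$W=\{(x,y)\in X\times Y:\ r_1<\varepsilon,\ r_2<\varepsilon\},$$

with $\varepsilon$ so small that different components of $E$ lie in different components of $W$. The rest points of a pair of $\varepsilon$-replies in a given component of $W$ have an index which does not depend on the pair. By considering very accurate replies, we see that this index is $\mathrm{ind}(C)$ if the component contains $C$, and zero if it misses $E$.

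We first choose the reply of pool two so that its graph stays in $W$ over large connected sets. Pool one will then do the cancelling.

**Lemma 3.** There are an $\varepsilon$-reply $g$ and finitely many compact connected sets $K_i\subseteq X$ with the following properties.

(a) The graph of $g$ over $K_i$ lies in a component $W_i$ of $W$, and the $W_i$ are distinct.

(b) The union $K$ of the $K_i$ contains every $x$ with $r_1(x,g(x))\le\varepsilon/2$. Each essential $C$ lies in some $W_i$, and then $x_C\in K_i$ and $|g(x_C)-y_C|<\delta/2$.

(c) $g$ is affine and one to one on each simplex of a triangulation of $X$. If $d<e$, the images of distinct $d$-simplices meet in dimension less than $d$. If $d=1$, $g$ is one to one.

proof. By (P) the section of $W$ over each $x$ is convex. Hence different components of $W$ have disjoint projections on $X$, and these projections are open and connected.

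Let $K_0$ be the projection of the compact set $\{r_1\le\varepsilon/2,\ r_2\le\varepsilon\}$. A point of this set enters $W$ when $y$ is moved slightly towards a zero of $r_2(x,\cdot)$. So $K_0$ is covered by the projections $P_i$ of finitely many components $W_i$. Enlarge each compact set $K_0\cap P_i$ to a compact connected set $K_i\subseteq P_i$.

Consider the pairs $(x,y)$ such that $r_2<\varepsilon$, such that $r_1<\varepsilon$ if $x\in K$, and such that $|y-y_C|<\delta/2$ if $x=x_C$. They form an open set with a non-empty convex section over each $x$. Any continuous selection satisfies (a) and (b).

Approximate one selection by another which is affine on the simplices of a fine triangulation. We can arrange that any $e+1$ or fewer vertices have affinely independent images. This gives (c), since two distinct $d$-simplices have at least $d+2$ vertices between them, and two edges have at most four.

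Q.E.D.

Fix this $g$. Let $Z_i$ be the component containing $K_i$ of the open set $\{x: r_1(x,g(x))<\varepsilon\}$. The graph of $g$ over $Z_i$ lies in $W_i$, so the $Z_i$ are disjoint. By (c) there is a number $q$ such that no point has more than $q$ preimages under $g$.

After subdivision, $g$ is a simplicial map from a triangulation $T$ of $X$ onto a triangulation $T'$ of $g(X)$ (Rourke and Sanderson (1972), chapter 2). Barycentric subdivision of both preserves this, because $g$ is one to one on each simplex. We may therefore suppose that:

- every simplex which meets $K_i$ lies in $Z_i$;
- each $x_C$ lies in a $d$-simplex $\tau_C$ over which the graph of $g$ is within $\delta$ of $(x_C,y_C)$;
- $r_1$ varies by less than $\omega=\varepsilon/(q+2)$ on each product of a simplex of $T$ and a simplex of $T'$.

For any $f$ put $\phi(x)=x-f(g(x))$, so that rest points correspond to zeros of $\phi$. Call $f$ *clean* if it is an $\varepsilon$-reply with values in the interior of $X$, and $\phi$ has no zero on the $(d-1)$-skeleton of $T$. In that case let $c(\tau)$ be the degree of $\phi$ on the $d$-simplex $\tau$.

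**Lemma 4.** There is a clean $f$ with $c(\tau)=0$ for every $d$-simplex other than the $\tau_C$.

proof. Start with a piecewise linear $\varepsilon/2$-reply with interior values. The image of the $(d-1)$-skeleton under $\phi$ has measure zero, so adding a suitable small constant vector gives a clean $\varepsilon/2$-reply.

By lemma 3(b) all zeros lie in $K$. The sum of $c(\tau)$ over the simplices meeting $K_i$ is the index of the rest points in $W_i$. It is zero unless $W_i$ contains an essential $C$, and then $\tau_C$ is one of these simplices. It remains to move degree between simplices.

Suppose first that $d=1$. The simplices meeting $K_i$ form an interval in $Z_i$. At a vertex $v$ inside it, $f(g(v))$ may be placed on either side of $v$, and these choices are independent because $g$ is one to one. If the sum of degrees is zero, $\phi$ has the same sign at both ends of the interval, and we give it this sign at every vertex between. Otherwise we let the sign change only across $\tau_C$. Keep the values at all other vertices and extend.

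Now let $d\ge2$. The open set $Z_i\cap\mathrm{int}\,X$ is connected, and remains so when the $(d-2)$-skeleton is removed. Hence any two $d$-simplices in $Z_i$ are joined by a chain in which neighbours $\tau,\tau'$ share a facet $\rho$ with a point $x_0\in Z_i$ in its relative interior. It suffices to change $c(\tau)$ by either of $\pm1$, and $c(\tau')$ by the opposite amount, leaving the other degrees alone.

Put $y_0=g(x_0)$. The open convex set

$$O=\{x\in\mathrm{int}\,X:\ r_1(x,y_0)<\varepsilon\}$$

contains $x_0$ and $f(y_0)$. The finite set $g^{-1}(y_0)$ lies in the $(d-1)$-skeleton, so it does not contain $f(y_0)$. Take a closed ball $D\subseteq O$ centred at $x_0$, interior to $\tau\cup\tau'$, and containing no other point of $g^{-1}(y_0)$. Since $d\ge2$, there is a path $p$ in $O\setminus g^{-1}(y_0)$ from $f(y_0)$ to a point $w\in\partial D$.

By a small change make $f$ constant near $y_0$. Then replace it there by $p(\theta(y))$, where $\theta:Y\to[0,1]$ is continuous, equals one near $y_0$, and has small support. Preimages of points near $y_0$ are near $g^{-1}(y_0)$, and so lie off the path. These changes therefore keep $f$ clean and do not affect $\phi$ near its zeros. We now have $f=w$ near $y_0$.

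Choose a closed ball $B$ about $y_0$ in $Y$, so small that:

- $f=w$ on $B$, and $r_1<\varepsilon$ on $D\times B$;
- $g^{-1}(B)$ misses $\partial D$;
- $B$ meets the $(d-1)$-skeleton of $T'$ only in a disc $B'$ inside $g(\rho)$.

Redefine $f$ on $B'$ as a map to the sphere $\partial D$ which sends $\partial B'$ to $w$ and has degree $+1$ or $-1$, as we please. Extend it over $B$ with values in $D$, keeping the value $w$ on the boundary of $B$ in $Y$. The new $f$ is clean, because $g^{-1}(B)$ misses $\partial D$.

During the linear homotopy from the old $f$ to the new one, any zero in $g^{-1}(B)$ lies in $D$. So $c(\tau)+c(\tau')$ and all other degrees are unchanged. On $\partial\tau$ the map $\phi$ has changed only on the disc in $\rho$ lying over $B'$. This disc is inside $D$, and on it $f\circ g$ has changed from a constant to a map which wraps once around $\partial D$. Hence $c(\tau)$ changes by one, with the sign at our disposal.

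Q.E.D.

Several simplices may have the same image under $g$. Pool one cannot tell them apart, so it must clear them all with a single choice.

**Lemma 5.** There is a $3\varepsilon$-reply $f$ for which $\phi$ has no zero outside the $\tau_C$.

proof. Take $f$ from lemma 4. We alter it inside each $d$-simplex $\sigma$ of $T'$. Let $\tau_1,\dots,\tau_k$ be the simplices mapped onto $\sigma$, omitting any $\tau_C$, and let $\ell_j:\sigma\to\tau_j$ be the affine inverses of $g$. We need $f(y)\ne\ell_j(y)$ for all $y\in\sigma$ and all $j$.

Fix $y_\sigma\in\sigma$. The sets $r_1(\tau_j,y_\sigma)$ are at most $q$ intervals, each shorter than $\omega$. So some level $\kappa\in[\varepsilon+\omega,2\varepsilon]$ lies in none of them. The open convex set

$$O=\{x\in\mathrm{int}\,X:\ r_1(x,y_\sigma)<\kappa\}$$

contains $f(\sigma)$, and $r_1<3\varepsilon$ on $O\times\sigma$. Each $\tau_j$ either misses $O$ or has its interior in $O$. We shall keep the values of $f$ in $O$, so we discard the simplices which miss it.

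Take a smaller simplex $\sigma'$ in the interior of $\sigma$, whose own interior contains every solution of the equations $f(y)=\ell_j(y)$. Over $\sigma'$ the $\ell_j(y)$ are distinct points of $O$. Hence

$$\{(y,x):\ y\in\sigma',\ x\in O,\ x\ne\ell_j(y)\text{ for all }j\}$$

is a fibre bundle over $\sigma'$ (Fadell and Neuwirth (1962)), and it is trivial since $\sigma'$ is contractible. Its fibre is an open $d$-cell with $k$ points removed.

The restriction of $f$ to $\partial\sigma'$ thus gives a map of a $(d-1)$-sphere into this fibre. Its winding number about the $j$th puncture is the degree of $f-\ell_j$, which is $\pm c(\tau_j)=0$.

If $d\ge3$, the fibre has the homotopy type of a wedge of simply connected $(d-1)$-spheres. By the Hurewicz theorem the winding numbers determine the homotopy class, so the map is null homotopic. If $d\le2$, then $d<e$, and lemma 3(c) gives $k\le1$. The map is again null homotopic.

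In both cases $f$ can be replaced inside $\sigma'$ by a section of the bundle with the same boundary values. Do this for every $\sigma$, and extend from $g(X)$ to a $3\varepsilon$-reply on $Y$.

Q.E.D.

**Theorem 6.** Suppose some player has at least four active strategies, and choose one point in each essential component. For every $\delta>0$ there are mechanisms of arbitrarily small mean size, all of whose rest points lie within $\delta$ of the chosen points.

proof. For $d\ge1$ combine lemmas 5 and 2. If $d=0$ then $E$ is convex, and we take $g$ to be the chosen strategy of player two.

Q.E.D.

**Theorem 7.** Suppose some player has at least four active strategies. A closed set is strongly stable if and only if it contains an essential component of perfect belief equilibria.

proof. Essential components are strongly stable by section 2. If a closed set $A$ contains none, choose the points in theorem 6 outside $A$, and take $\delta$ less than half their distance from $A$.

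Q.E.D.

The construction also applies to Nash equilibria.

**Theorem 8.** Take any finite two player game in which some player has at least four pure strategies. A component $C$ of Nash equilibria has non-zero index if and only if the following holds. For every neighbourhood $N$ of $C$, every game on $M_1\times M_2$ whose payoffs are continuous, concave in the player's own strategy, and uniformly close enough to $U_1,U_2$ has an equilibrium in $N$.

proof. The best reply correspondences of such games are upper hemicontinuous and convex valued, and their graphs lie close to the original graph. A non-zero index therefore gives an equilibrium in $N$.

Lemmas 3 to 5 use only (P) and the finiteness of the number of components. Apply them with $X=M_1$, $Y=M_2$, and $r_i$ equal to player $i$'s loss relative to a best reply. If $C$ has index zero we obtain, for arbitrarily small $\varepsilon$, a pair of $\varepsilon$-replies with no rest point in a fixed neighbourhood of $C$. Give player one the payoff

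$$\min\{U_1(x,y),\,U_1(f(y),y)\}-\varepsilon|x-f(y)|^2 .$$

This is continuous, concave in $x$, within $3\varepsilon$ of $U_1$, and maximized only at $x=f(y)$. Treat player two in the same way. The equilibria of the resulting game are the rest points of $(f,g)$.

Q.E.D.

## 4. Bounded Mistakes and Outside Options.

Suppose now that player one has an active outside option $o$, which gives both players zero whatever player two chooses. Let $S$ be the non-empty set of his other active strategies, which we call entry strategies, and let $\Delta$ be the simplex they span. We write

$$x=(1-\lambda)o+\lambda z,\qquad z\in\Delta .$$

Put $u_s(y)=U_1(s,y)$, and $u_I=(u_s)_{s\in I}$ for $I\subseteq S$. Suppose that

$$Q=\{y\in Y:\ u_s(y)\le0\text{ for all }s\in S\}$$

is non-empty, and put $C=\{o\}\times Q$. We call the game *generic* if the following conditions hold.

**(G1)** For each non-empty $I\subseteq S$, if $u_I(Y)$ contains the origin of $\mathbb R^I$, it contains it in its interior.

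**(G2)** Every perfect belief equilibrium with $\lambda>0$ gives player one a positive payoff.

These conditions fail only on a null set of payoffs. To see this, add constants to the entry payoffs, and recall that the boundary of a polytope has measure zero and that almost all bimatrix games have finitely many equilibria. There is no restriction in this section on the number of strategies.

Let $V_1,\dots,V_k$ be the components of $Y\setminus Q$, the set of beliefs under which entry is profitable. By (G2), $C$ is a component of $E$, and each other component has $\lambda=1$ and lies over a single $V_a$. Let $n_a$ be the sum of the indices of the components over $V_a$. Then

$$\mathrm{ind}(C)=1-\sum_a n_a .$$

By (G1), any $y\in Y$ can be moved slightly so that all the $u_s$ which vanish at $y$ become positive, or so that they all become negative. Hence the closures of the $V_a$ are disjoint, and together they contain every $y$ at which some $u_s$ is non-negative. Also, there is a point $y_*$ at which every $u_s$ is negative.

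Choose disjoint open neighbourhoods $N_a$ of these closures in $Y$. For small $\varepsilon$, every well supported $\varepsilon$-reply $f$ equals $o$ outside their union.

**Lemma 9.** Let $\varepsilon$ be small, and let $f,g$ be well supported $\varepsilon$-replies with $g(o)\in N_b$. The rest points with $\lambda\le1/2$ and $y\in N_a$ have total index $1-n_a$ if $a=b$, and $-n_a$ otherwise.

proof. Let $f^a$ equal $f$ on $N_a$ and $o$ elsewhere. It is continuous, so the fixed points of $g\circ f^a$ have total index one. The only possible fixed point outside $N_a$ is $g(o)$. It lies outside $N_a$ exactly when $a\ne b$, and it then has index one, since the map is constant on $N_b$.

Thus the rest points of $(f,g)$ with $y\in N_a$ have total index one if $a=b$ and zero otherwise. For small $\varepsilon$, those with $\lambda>1/2$ are the ones near the components over $V_a$, and they contribute $n_a$.

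Q.E.D.

We now show that these numbers are the only obstruction to removing $C$. Put

$$Q(I)=\{y\in Q:\ u_I(y)=0\},$$

and let $L$ be the family of non-empty $I\subseteq S$ with $Q(I)\neq\emptyset$. For $I\in L$ the set on which $u_I$ is strictly positive is convex and non-empty. It therefore lies in one $V_a$, and we say that $I$ *belongs to* $V_a$. Each $V_a$ has a boundary point in $Q$, so some maximal member of $L$ belongs to it. We need two facts.

(1) If $I$ is maximal in $L$, then $y\in Y$ and $u_I(y)=0$ imply $u_s(y)<0$ for every $s\notin I$. Otherwise the segment from a point of $Q(I)$ to $y$ would meet $Q(I')$ for some larger $I'$.

(2) If $I\in L$ is not maximal, there is a $y_I\in Y\setminus Q$ with $u_I(y_I)=0$. This follows by applying (G1) to a larger member of $L$.

For maximal $I$, (G1) also gives an affine map $j_I$ from a ball about the origin of $\mathbb R^I$ into $Y$, such that $u_I\circ j_I$ is the identity. By (1) we may take the ball so small that $u_s<0$ on its image for $s\notin I$.

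A *contact* of a homotopy $F:\Delta\times[0,1]\to Y$ is a point $(z,t)$ with $F(z,t)\in Q(\mathrm{supp}\,z)$. Contacts of a map $\Delta\to Y$ are defined in the same way. The *cell* $I$ is the product of $[0,1]$ with the face spanned by $I$, and has dimension $|I|$.

Call $F$ *tidy* if all its contacts lie in the interiors of cells which are maximal in $L$. For such a cell let $c_I$ be the degree of $u_I\circ F$ on it, which is defined by (1). These degrees add when homotopies are joined, and change sign when a homotopy is reversed.

**Lemma 10.** (a) Any two maps $\Delta\to Y$ without contacts are joined by a tidy homotopy.

(b) A tidy homotopy can be altered, keeping its ends and its degrees, so that it has no contact in any maximal cell with $c_I=0$.

proof. (a) Extend over the cells in order of dimension. If $I\notin L$, or $I$ is maximal, use any extension into the convex set $Y$.

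If $I\in L$ is not maximal, the boundary of its cell has no contacts and so is mapped into $Y\setminus Q(I)$. By a small deformation make this map piecewise linear. Its composition with $u_I$ then has an image of measure zero in $\mathbb R^I$. By (G1), a small push towards a suitable point of $Y$ therefore makes $u_I$ non-zero on the whole boundary.

Now contract linearly to $y_I$. The vector $u_I$ is non-zero until the last moment, when the value is $y_I\notin Q$. This gives an extension over the cell which avoids $Q(I)$.

(b) For small $\mu>0$, the boundary values can be deformed linearly to $j_I(\mu\,u_I\circ F)$ without making $u_I$ vanish. By Hopf's theorem, a map of degree zero from the boundary of the cell to a punctured ball in $\mathbb R^I$ extends over the cell. Compose this extension with $j_I$. Finally extend again over the cells not in $L$, whose interiors cannot contain contacts.

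Q.E.D.

**Lemma 11.** Let $I$ be maximal and belong to $V_a$, and let $y_a\in V_a$. There is a tidy homotopy from the constant $y_*$ to the constant $y_a$ with $c_I=\pm1$ and no contact outside the cell $I$.

proof. For small $\mu>0$ put

$$F(z,t)=j_I\big(\mu\,(t-z_s)_{s\in I}\big),\qquad -1\le t\le2 .$$

At a contact the support of $z$ lies in $I$, we have $z_s=t>0$ on the support, and $z_s\ge t$ throughout $I$. So the only contact has $z_s=t=1/|I|$ for all $s\in I$. On the cell $I$ the map $u_I\circ F$ is affine and one to one, so its degree is $\pm1$.

At $t=-1$ the values lie in the convex set where every $u_s$ is negative, and can be joined to $y_*$. At $t=2$ they lie in a convex subset of $V_a$, and can be joined to $y_a$ within $V_a$. Neither step creates a contact. Rescale time to $[0,1]$.

Q.E.D.

**Theorem 12.** In a generic outside option game, $C$ fails to be stable if and only if one of the numbers $n_a$ equals one and all the others are zero.

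proof. Suppose $C$ is not stable. Rest points with $\lambda\le1/2$ approach $C$ as $\varepsilon\to0$. So for arbitrarily small $\varepsilon$ there are well supported $\varepsilon$-replies with no such rest point. In particular $f(g(o))\ne o$, so $g(o)$ lies in some $N_b$. Lemma 9 gives $n_b=1$ and $n_a=0$ for $a\ne b$.

Conversely, suppose these equations hold, and choose a point $y_a$ in each $V_a$. Let $\beta$ be the restriction to $\Delta$ of a well supported $\varepsilon$-reply for pool two. For small $\varepsilon$ it has no contacts, since a limit of contacts would be an equilibrium violating (G2).

Join the constant $y_b$ to $y_*$, and then $y_*$ to $\beta$, by tidy homotopies. If maximal sets $I$ and $I'$ belong to the same $V_a$, lemma 11 gives a loop from $y_*$ to $y_a$ and back which has degrees $\pm1$ in these two cells and zero elsewhere. By inserting such loops and their reverses, we can make $c_I=0$ for all but one maximal set $I_a$ belonging to each $V_a$. Lemma 10(b) then gives a homotopy $F$ from $y_b$ to $\beta$ whose contacts all lie inside the cells $I_a$.

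Define

$$g((1-\lambda)o+\lambda z)=F\big(z,\min\{1,2\lambda/\varepsilon\}\big).$$

This is continuous, with $g(o)=y_b$. Each best reply region $R$ of player two is convex and contains $o$, so $\mathrm{dist}(x,R)\le\lambda\,\mathrm{dist}(z,R)$. When $\lambda\le\varepsilon/2$ this is less than $\varepsilon$ for every region. Otherwise it is less than $\varepsilon$ for the strategies used by $\beta(z)$. Hence $g$ is a well supported $\varepsilon$-reply.

For $\gamma>0$ let $f(y)$ be the point of $X$ which maximizes

$$\sum_{s\in S}\big(x_su_s(y)-\gamma x_s^2/2\big).$$

This function is continuous and uses only strategies which earn within $\gamma$ of the best payoff. By compactness it is a well supported $\varepsilon$-reply for small $\gamma$. The rest points with $\lambda\le1/2$ are the solutions in that range of

$$\gamma x_s=u_s(g(x))^+\qquad(s\in S).\tag{3}$$

As $\gamma\to0$, any limit $x$ of such solutions has $g(x)\in Q$, so $x\ne o$. It also has $u_s(g(x))=0$ whenever $x_s>0$. It therefore corresponds to a contact of $F$.

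Fix $a$ and write $I=I_a$. Let $\Omega$ be the set of $x$ with $\lambda<\varepsilon/2$ whose entry strategies in use are exactly those in $I$. By (1) and the last paragraph, for small $\gamma$ the solutions of (3) with $g(x)\in N_a$ are exactly the solutions in $\Omega$ of $\gamma x_I=u_I(g(x))$.

Near these points $f\circ g$ maps into the face spanned by $o$ and $I$, with coordinates $u_I(g(x))/\gamma$. By commutativity their total index is the degree of $\gamma x_I-u_I(g(x))$ on $\Omega$. Since $u_I\circ g$ does not vanish on $\partial\Omega$, for small $\gamma$ this is the degree of $-u_I\circ g$, which is $\pm c_I$. By lemma 9 the total index is zero.

Thus every $c_{I_a}$ is zero, and by lemma 10(b) we can choose $F$ with no contacts at all. With this choice, (3) has no solution with $\lambda\le1/2$ for small $\gamma$. Since $\varepsilon$ was arbitrarily small, lemma 2 shows that $C$ is not stable.

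Q.E.D.

If just one perfect belief equilibrium is better for player one than the outside option, and it is strict, the theorem rejects the outside option. This agrees with the forward induction argument of van Damme (1989). The next game shows that the criterion differs from the index.

**Example**

Player one either stays out or chooses $i\in\{-4,-1,1,4\}$, and player two chooses $j$ from the same set. After entry the payoffs are $3-(i-j)^2$ and $6ij-j^2$.

| | $j=-4$ | $j=-1$ | $j=1$ | $j=4$ |
|---|---|---|---|---|
| $o$ | 0, 0 | 0, 0 | 0, 0 | 0, 0 |
| $i=-4$ | 3, 80 | −6, 23 | −22, −25 | −61, −112 |
| $i=-1$ | −6, 8 | 3, 5 | −1, −7 | −22, −40 |
| $i=1$ | −22, −40 | −1, −7 | 3, 5 | −6, 8 |
| $i=4$ | −61, −112 | −22, −25 | −6, 23 | 3, 80 |

After entry, player one wants the number nearest the mean of $j$, and player two wants the number nearest three times the mean of $i$. Staying out is the only best reply to an equal mixture of $j=\pm4$. All strategies are therefore active.

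Consider an equilibrium of the game after entry. If the mean of $i$ is positive, we find in turn that $j\ge1$, $i\ge1$, $j=4$ and $i=4$. A negative mean gives $(-4,-4)$. A zero mean forces both players to mix equally between $\pm1$.

These three equilibria give player one $3$, $3$ and $1$, so (G2) holds. The first two are strict and have index $+1$. The third has index $-1$, since the indices in the game after entry sum to one and are unaffected by the inferior reply $o$.

The sum of $u_4$ and any other $u_i$ is negative everywhere, and the same is true of $u_{-4}$. So (G1) need only be checked for single strategies and for $I=\{-1,1\}$, where it is clear from the table. It also follows that there are three regions,

$$\{u_{-4}>0\},\qquad \{u_{-1}>0\}\cup\{u_1>0\},\qquad \{u_4>0\},$$

with $(n_1,n_2,n_3)=(1,-1,1)$.

The outside option therefore has index zero, and by theorem 7 it is not strongly stable. It is not a subgame perfect outcome, since every equilibrium after entry is better for player one. Nevertheless, by theorem 12, it survives all small bounded mistakes.

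The reason is that bounded mistakes leave pool one playing exactly $o$ on the beliefs which separate the three regions. Pool two has only one response to $o$, and that response cannot cancel the index in all three regions at once.

## 5. Conclusion.

When mistakes are small in mean and some player has at least four active strategies, the minimal sets which survive all mistakes are the essential components of perfect belief equilibria. When mistakes are bounded more can survive, and in generic outside option games theorem 12 says exactly when the outside option does. The choice between ruling out large mistakes and making them rare can therefore change the prediction.

If a set fails the relevant test, lemma 1 shows that there are arbitrarily small mistakes under which learning cannot converge near it from any initial beliefs. A set which passes always has a rest point nearby, but we have not shown that learning reaches it.

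We have not characterized strong stability when neither player has more than three active strategies, or when there are more than two players. Stability against bounded mistakes in general two player games also remains open.
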